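# AUC Maximization from Biased Positive-unlabeled Data with Privileged Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under the ROC curve (AUC) can be maximized from biased positive-unlabeled (PU) data if each labeled positive carries a confidence. The existing method treats this confidence as the posterior given the features, or as an increasing function of it. Real annotators, however, often see evidence that the classifier does not. We show that the existing method can then reverse the ranking, even when the annotators are perfectly calibrated. We propose rules that pool the confidences of $K$ annotators so as to remove their private evidence. If that evidence can lower a probability by at most a factor $\Gamma$, the smallest possible worst-case bias is exactly $1/(1+T_K(\frac{\Gamma+1}{\Gamma-1}))$, where $T_K$ is the Chebyshev polynomial, and one of our rules attains it. We determine the large-sample minimax excess AUC risk within a factor of four. With $n$ labeled positives (at least polynomially many) and class-prior $\pi$, we show that $\Theta(\sqrt\Gamma\Lambda+\Gamma\Lambda^2/\log n)$ annotators are necessary and sufficient for excess risk $\epsilon$, where $\Lambda=\log\frac1{\pi\epsilon}$.

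## 1 Introduction

In malware detection and medical screening, positives are rare, verified negatives are scarce, and the recorded positives are unrepresentative. Kumagai et al. (2026) showed that the AUC can still be maximized if each labeled positive $x$ comes with its confidence $\eta(x)=p(y=1|x)$. As sources of confidence, they suggest radiologists' scores, security alerts, and averages over annotators.

These sources usually know more than $x$. A radiologist has read the patient's history, and a security vendor has run the file in its own sandbox. An honest report is then $r=p(y=1|x,z)$, where $z$ is never recorded. We call this *privileged confidence*. It may look like harmless noise, because $\mathbb E[r|x]=\eta(x)$. However, confidence is collected only on positives, where private evidence pushes it upward by an amount that depends on $x$.

In this paper, we ask how many such annotators it takes to replace one who sees only the features. Our key idea is to multiply each confidence by an independent uniform random number. On positives, the product has density exactly $1/\eta(x)$ near zero, whatever the form of the private evidence. This leads to the pooled confidence

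$$g^+(r_1,\dots,r_K)=(K+1)\int_0^1\prod_{a=1}^K\Big(1-\frac{t}{r_a}\Big)_+dt. \tag{1}$$

It has no tuning parameter, lies between the smallest and largest confidence, and has exponentially small bias. After rescaling, it is exactly minimax among nonnegative rules. A signed variant is exactly minimax among all rules and improves the dependence on $\Gamma$ quadratically. We also prove lower bounds for arbitrary learners, which determine the trade-off between annotators and labeled instances.

## 2 Related Work

When labeled positives are unbiased, the AUC risk can be rewritten without confidence (Sakai et al., 2018; Xie & Li, 2018). Kumagai et al. (2026), the closest work, allow feature-dependent selection. Their excess-risk bound tolerates noisy confidence, but it contains the largest deviation $|r-\eta|$, which does not shrink when privileged confidences are averaged. In contrast, the corresponding term in our bound decays at the optimal exponential rate in $K$.

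Ishida et al. (2018) learn from unbiased positives using weights $(1-r)/r$, which are affine in $1/r$. Ushio et al. (2026) estimate the optimal AUC from distorted or noisy soft labels by calibrating them against class labels. Neither work treats selection bias, which forces us to estimate the *reciprocal* of the mean of $1/r$.

The harmonic-mean identity that we use is classical (Cox, 1969; Newton & Raftery, 1994). Multiplication by a uniform variable is Khinchine's (1938) representation of monotone densities. Moka et al. (2019) estimate reciprocal means without bias from an unbounded random number of draws, whereas our number of draws is fixed. Forecast aggregation (Arieli et al., 2018) uses a similar annotator model to combine private evidence, which we instead remove.

Our lower bounds use Chebyshev moment matching, as in support-size estimation (Wu & Yang, 2019). The hard instances are binomial mixtures, whose nonidentifiability is known from capture–recapture (Link, 2003). Tian et al. (2017) and Vinayak et al. (2019) found the resolutions $1/K$ and $1/\sqrt{K\log n}$ for such mixtures, and our two regimes have the same origin. Those results concern binary observations. Our rules must handle an arbitrary confidence distribution of unknown scale, and they do so with the exact optimal constant.

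## 3 Preliminaries

Let $p$ be the feature distribution, $\eta(x)=p(y=1|x)$, and $\pi=p(y=1)\le 1/2$. Let $\ell_{01}(t)$ equal $1$, $1/2$, and $0$ for negative, zero, and positive $t$. For a score function $s$, put $\ell_s(x)=\mathbb E_{x'\sim p}\,\ell_{01}(s(x)-s(x'))$. The standard PU rewriting (Xie & Li, 2018) is

$$\mathrm{AUC}(s)=\frac12+\frac{\mathbb E_p[\eta(x)(1/2-\ell_s(x))]}{\pi(1-\pi)}. \tag{2}$$

For a finite class $\mathcal S$, the excess risk is $\mathcal E(s)=\max_{s'\in\mathcal S}\mathrm{AUC}(s')-\mathrm{AUC}(s)$. The class need not contain a Bayes-optimal ranking.

Let $o=1$ indicate that an instance is labeled, which happens only to positives. Write $u(x)=p(o=1|x)$ and $p^{\rm l}(x)=p(x|o=1)$. We assume that $\omega(x):=p(o=1)/u(x)=p(x)/p^{\rm l}(x)$ is at most $W$. In particular, $\eta\ge u>0$.

By (2), maximizing the AUC amounts to minimizing $\mathbb E_{p^{\rm l}}[\omega\eta\ell_s]$. Kumagai et al. (2026) replace $\eta$ in this expression by the confidence and $\ell_{01}$ by the sigmoid loss.

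## 4 Proposed Method

### 4.1 Problem Formulation

Each instance has confidences $\mathbf r=(r_1,\dots,r_K)$, observed only if $o=1$. We make three assumptions.

* **Calibration:** $p(y=1|x,r_a)=r_a$. This holds whenever $r_a=p(y=1|x,z_a)$.
* **Independence:** given $(x,y)$, the $r_a$ are i.i.d. and independent of $o$. This models annotators drawn from a large pool, each collecting their own evidence.
* **Limited exoneration:** $r_a\ge\eta(x)/\Gamma$ almost surely, for some $\Gamma>1$. Annotators may still confirm a positive with certainty.

The law of the evidence is unknown and may depend arbitrarily on $x$. We observe $n$ labeled pairs $(x_i,\mathbf r_i)$ and $N$ unlabeled instances $x'_j\sim p$, all independent.

Calibration gives $\mathbb E[y/r_a|x]=1$ and $\mathbb E[yr_a|x]=\mathbb E[r_a^2|x]$. By independence, conditioning $r_a$ on $(x,o=1)$ is the same as conditioning it on $(x,y=1)$. Hence

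$$\mathbb E\Big[\frac1{r_a}\Big|x,o=1\Big]=\frac1{\eta(x)},\qquad \mathbb E[r_a|x,o=1]=\eta(x)+\frac{\mathrm{Var}(r_a|x)}{\eta(x)}. \tag{3}$$

The posterior is therefore the harmonic mean of the observed confidence distribution. The arithmetic mean need not even preserve its order.

**Proposition 4.1.** *For all $\Gamma>1$, $K\ge1$, and $\epsilon>0$, there is a problem with two feature values on which the population objective of Kumagai et al. (2026), given the true $u$ and the average confidence, prefers a ranking with AUC below $\epsilon$ to one with AUC above $1-\epsilon$.*

All proofs are in Appendix A.

Equation (3) shows that one annotator suffices for identification. To estimate the AUC risk for an arbitrary class, however, we need to estimate $\eta(x_i)$ with little bias from $\mathbf r_i$ alone, because feature values may never repeat. The sample harmonic mean does this slowly: by Taylor expansion, its bias is asymptotic to $\eta^3\,\mathrm{Var}(1/r_a|x,o=1)/K$.

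### 4.2 AUC Risk Estimator with Pooled Confidence

Call $(\eta,Q)$ *admissible* if $Q$ is a distribution on $[\eta/\Gamma,1]$ with $\mathbb E_Q[1/r]=1/\eta$. By (3), the confidence law at every labeled instance is admissible. Conversely, every admissible pair comes from a calibrated annotator: if $\eta<1$, give negatives the confidence law $\frac{\eta}{1-\eta}\frac{1-r}{r}Q(dr)$.

Let $B_j(v)=\binom Kjv^j(1-v)^{K-j}$. For a polynomial $P$ of degree at most $K$ with $P(0)=1$, define $\phi_0,\dots,\phi_K$ by

$$\phi(v):=-\frac{d}{dv}\big[(1-v)P(v)\big]=\sum_{j=0}^K\phi_jB_j(v).$$

Let $U_1,\dots,U_K$ be independent and uniform on $[0,1]$, and let $J(t)=\#\{a:r_aU_a\le t\}$. Our pooling rule is

$$g_P(\mathbf r)=\int_0^1\mathbb E_U[\phi_{J(t)}]\,dt. \tag{4}$$

The integrand is a polynomial in $t$ between consecutive confidences, so (4) takes polynomially many arithmetic operations. Its bias has an exact representation.

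**Theorem 4.2.** *For every admissible $(\eta,Q)$, there is a nonnegative measure $\varrho$ on $[1/\Gamma,1]$ with total mass $1-\eta$ such that, for all $K$ and $P$,*

$$\mathbb E_{Q^K}[g_P]=\eta+\int P\,d\varrho.$$

Thus the bias is at most $(1-\eta)\|P\|_\Gamma$ in absolute value, where $\|P\|_\Gamma=\max_{[1/\Gamma,1]}|P|$. We use two choices of $P$.

The first is $P(v)=(1-v)^K$, for which $\|P\|_\Gamma=(1-1/\Gamma)^K$. It gives the rule $g^+$ in (1). This rule is nondecreasing in each argument and satisfies $g^+(r,\dots,r)=r$, so it lies between $\min_a r_a$ and $\max_a r_a$. For $K=1$, it is the existing method.

The second is, for $1\le m\le K$,

$$P_m(v)=\gamma_mT_m\Big(\frac{\Gamma+1-2\Gamma v}{\Gamma-1}\Big),\qquad \gamma_m=\frac1{T_m(\frac{\Gamma+1}{\Gamma-1})}=\frac1{\cosh m\tau},\qquad \tau=\log\frac{\sqrt\Gamma+1}{\sqrt\Gamma-1}.$$

Here $\|P_m\|_\Gamma=\gamma_m$, and $\tau\sim2/\sqrt\Gamma$ for large $\Gamma$.

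**Algorithm 1: Training procedure**

1. Obtain an estimate $\hat\omega$ of $\omega$, with values in $[0,W]$, from separate PU data.
2. Compute $g_P(\mathbf r_i)$ for each labeled positive.
3. Return a minimizer $\hat s\in\mathcal S$ of
$$\hat{\mathcal L}(s)=\frac1{nN}\sum_{i,j}\hat\omega(x_i)\,g_P(\mathbf r_i)\,\ell_{01}(s(x_i)-s(x'_j)).$$

### 4.3 Optimality of the Pooling Rules

For any rule $g$, let $\mathrm{Bias}(g)=\sup|\mathbb E_{Q^K}[g]-\eta|$, where the supremum is over admissible pairs.

**Theorem 4.3.** *For all $K\ge1$ and $\Gamma>1$,*

$$\min_g\mathrm{Bias}(g)=\frac{1}{1+T_K(\frac{\Gamma+1}{\Gamma-1})},\qquad \min_{g\ge0}\mathrm{Bias}(g)=\frac1{1+(\frac\Gamma{\Gamma-1})^K}.$$

*The minima are attained by $g_P/(1+\|P\|_\Gamma)$ with $P=P_K$ and $P=(1-v)^K$, respectively.*

The rescaling does not change the output of Algorithm 1. The theorem shows that no finite number of annotators admits an unbiased pooled confidence. It also shows that negative values are essential for the $\sqrt\Gamma$ dependence.

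### 4.4 Numbers of Annotators and Labeled Instances

Negative values come at a cost in variance, which is governed by

$$A_m=\binom{2K}{K}\Big/\binom{2K}{K+m},\qquad 0\le m\le K.$$

**Theorem 4.4.** *Suppose that $\|P\|_\Gamma\le1$, and let $\epsilon_\omega=\mathbb E_{p^{\rm l}}|\hat\omega-\omega|$. Given $\hat\omega$, Algorithm 1 satisfies*

$$\mathbb E\,\mathcal E(\hat s)\le\frac{\|P\|_\Gamma}{\pi}+\frac4\pi\left(W\|g_P\|_\infty\sqrt{\frac{2\log(2|\mathcal S|)}n}+\sqrt{\frac{2\log(2|\mathcal S|)}N}+\epsilon_\omega\right).$$

*Moreover, $\|g^+\|_\infty\le1$ and $\|g_{P_m}\|_\infty\le6m^2\sqrt{KA_m}$.*

We compare this with arbitrary learners, which are told $p,u,\pi,\Gamma$, may randomize, and may output any score function. Fix $\pi$, $\Gamma$, $W\ge1$, and $S\ge2$. Let $\mathfrak R_{n,K}$ be their minimax expected excess risk, maximized over feature spaces and classes of size at most $S$.

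**Theorem 4.5.**

*(a) For every $K\ge1$,*
$$\frac14\min\Big\{1,\frac{\gamma_K}\pi\Big\}\le\inf_n\mathfrak R_{n,K}\le\min\Big\{1,\frac{\gamma_K}\pi\Big\}.$$

*(b) If $1\le m<K$ and $n\le\dfrac{(1-1/\Gamma)^KA_{m+1}}{8(K+1)^2}$, then $\mathfrak R_{n,K}\ge\dfrac1{16}\min\Big\{1,\dfrac{\gamma_m}\pi\Big\}$.*

Since $\gamma_1=(\Gamma-1)/(\Gamma+1)$, a single annotator leaves a constant worst-case excess risk once $\Gamma-1$ is comparable to $\pi$. Class imbalance therefore makes even weak private evidence matter.

**Corollary 4.6.** *Let $\Gamma\ge2$, $\epsilon\le1/100$, and $\Lambda=\log\frac1{\pi\epsilon}$.*

*(a) There is an absolute constant $C$ such that, for $n\ge(\Gamma W\log(2S)/(\pi\epsilon))^C$, the smallest $K$ with $\mathfrak R_{n,K}\le\epsilon$ is, up to absolute constant factors,*
$$\sqrt\Gamma\,\Lambda+\frac{\Gamma\Lambda^2}{\log n}.$$

*(b) Fix $W$, $S$, and $\xi>0$. Let $\Gamma,\Lambda\to\infty$ with $K\sim\xi\sqrt\Gamma\Lambda/2$. If $\xi<1$, then eventually no $n$ gives $\mathfrak R_{n,K}\le\epsilon$. If $\xi>1$, the smallest such $n$ satisfies*
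$$\log n\sim\frac{\sqrt\Gamma\Lambda}2\Big[(\xi+1)\log(\xi+1)+(\xi-1)\log(\xi-1)-2\xi\log\xi\Big].$$

## 5 Numerical Illustration

We report no experiments. The table evaluates our bounds for $\pi=0.1$, target excess risk $0.01$, known $\omega$, and unlimited data. Entries are numbers of annotators.

| $\Gamma$ | Necessary for any learner | Sufficient with $g_{P_K}$ | Sufficient with $g^+$ |
|---|---|---|---|
| 4 | 6 | 7 | 25 |
| 9 | 9 | 11 | 59 |
| 100 | 31 | 38 | 688 |

For large $\Gamma$, Corollary 4.6(b) shows that any learner needs a very large sample to approach the necessary number. With few labeled positives, $g^+$ is the natural choice because it stays in $[0,1]$.

## 6 Conclusion

We studied AUC maximization from biased PU data when annotators know more than the features. We gave pooling rules with exactly minimax bias and determined how many annotators are needed.

The lower bounds are distribution-free and treat $K$ as a cap per instance. Smoothness of $\eta$ or a correctly specified class can avoid them. The upper bounds require calibrated, conditionally independent annotators. We leave shared evidence and selection that depends on the private evidence open.

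## A Theoretical Analysis

We first introduce a family of annotators and two lemmas. For $M>0$ and $\theta\in\{0\}\cup[1/\Gamma,1]$, let

$$\eta_\theta=\frac1{1+M\theta},\qquad Q_\theta=\theta\,\delta_{1/(1+M)}+(1-\theta)\,\delta_1. \tag{5}$$

This annotator runs a test that has no false positives and misses a positive with probability $\theta$. The pair is admissible because $\mathbb E[1/r]=1+M\theta$ and $1/(1+M)\ge\theta\eta_\theta$. Note that $\eta_0=1$, while $\eta_\theta\le\Gamma/M$ for $\theta\ne0$.

**Lemma A.1.** *For $m\ge1$, let $b_m=\gamma_m/(1+\gamma_m)$. There are probability measures $\nu_0,\nu_1$ on $\{0\}\cup[1/\Gamma,1]$ that agree on polynomials of degree at most $m$, with $\nu_0\{0\}=0$ and $\nu_1\{0\}=2b_m$.*

*Proof.* Take the Chebyshev extremal points $\theta_0<\dots<\theta_m$ in $[1/\Gamma,1]$, where $P_m(\theta_i)=(-1)^i\gamma_m$. Lagrange interpolation gives $f(0)=\sum_ic_if(\theta_i)$ whenever $\deg f\le m$. Here $c_i=\prod_{k\ne i}\theta_k/(\theta_k-\theta_i)$ has sign $(-1)^i$.

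Taking $f=1$ and $f=P_m$ gives $\sum c_i=1$ and $\sum|c_i|=1/\gamma_m$. Hence $\sum(c_i)_+=1/(2b_m)$. The required measures are

$$\nu_0=2b_m\sum_i(c_i)_+\delta_{\theta_i},\qquad\nu_1=2b_m\Big(\delta_0+\sum_i(-c_i)_+\delta_{\theta_i}\Big).\qquad\square$$

**Lemma A.2.**

*(a) If $\phi=\sum_j\phi_jB_j$ has degree at most $m\le K$, then $\sum_j\phi_j^2\le(K+m+1)A_m\int_0^1\phi^2$.*

*(b) If probability measures $\nu_0,\nu_1$ on $[0,1]$ agree on polynomials of degree at most $m<K$, then $\sum_j\big(\int B_j\,d(\nu_1-\nu_0)\big)^2\le4(K+1)/A_{m+1}$.*

*Proof.* Let $L_i$ be the orthonormal Legendre polynomials on $[0,1]$, so $|L_i|\le\sqrt{2i+1}$. The spectral decomposition of the Bernstein–Durrmeyer operator (Derriennic, 1981) states that

$$(K+1)\sum_{j=0}^KB_j(v)B_j(v')=\sum_{i=0}^K\lambda_iL_i(v)L_i(v'), \tag{6}$$

where
$$\lambda_i=\frac{K!\,(K+1)!}{(K-i)!\,(K+i+1)!}=\frac{K+1}{(K+i+1)A_i}$$
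decreases in $i$.

For (a), write $\phi=\sum_{i\le m}\hat\phi_iL_i$ and set $f=\sum_{i\le m}\hat\phi_iL_i/\lambda_i$. Integrating (6) against $f(v')$ shows that $\phi_j=(K+1)\int B_jf$. Integrating it against $f(v)f(v')$ then gives

$$\sum_j\phi_j^2=(K+1)\sum_{i\le m}\frac{\hat\phi_i^2}{\lambda_i}\le\frac{K+1}{\lambda_m}\int_0^1\phi^2.$$

For (b), integrate (6) against $\nu_1-\nu_0$ in both variables. The terms with $i\le m$ vanish. The others sum to at most $4\lambda_{m+1}\sum_{i\le K}(2i+1)\le4(K+1)^2/A_{m+1}$. $\square$

### A.1 Proof of Proposition 4.1

Let the feature values $\mathsf a,\mathsf b$ have probabilities $1-t,t$, with $t$ small. At $\mathsf b$, let $\eta=(1-1/\Gamma)/2$ and $r_a=\eta$. At $\mathsf a$, use (5) with $\theta=1/\Gamma$ and with $M$ chosen so that $\eta=t^2$. Set $u\equiv t^2$.

The expected average confidence $\mu$ of a labeled positive satisfies $\mu(\mathsf a)\ge1-1/\Gamma>\mu(\mathsf b)$. For the sigmoid or zero-one loss $\ell$, the objective equals a constant plus a positive multiple of $(\mu(\mathsf a)-\mu(\mathsf b))\,\ell(s(\mathsf a)-s(\mathsf b))$. It therefore prefers $s(\mathsf a)>s(\mathsf b)$.

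As $t\to0$, positives concentrate on $\mathsf b$ and negatives on $\mathsf a$. The preferred ranking has AUC tending to $0$, and its reverse has AUC tending to $1$. $\square$

### A.2 Proof of Theorem 4.2

The distribution function of $r_aU_a$ is $F(t)=\mathbb E_Q\min\{1,t/r\}$. Since $J(t)$ is binomial with parameters $K$ and $F(t)$,

$$\mathbb E[g_P]=\int_0^1\phi(F(t))\,dt.$$

Let $t^*$ be the essential supremum of $r$. The function $F$ is continuous and concave, increases strictly on $[0,t^*]$, and equals $1$ afterward. By admissibility, $F(t)=t/\eta$ for $t\le\eta/\Gamma$.

Its inverse $Z:[0,1]\to[0,t^*]$ is therefore continuous and convex, with $Z(v)=\eta v$ on $[0,1/\Gamma]$. So there is a nonnegative measure $\sigma$ on $[1/\Gamma,1)$ such that

$$Z(v)=\eta v+\int(v-w)_+\,\sigma(dw),\qquad\int(1-w)\,\sigma(dw)=t^*-\eta.$$

By definition, $\int_w^1\phi=(1-w)P(w)$. Substituting $t=Z(v)$ gives

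$$\int_0^{t^*}\phi(F(t))\,dt=\int_0^1\phi(v)Z'(v)\,dv=\eta+\int(1-w)P(w)\,\sigma(dw).$$

Fubini's theorem applies because $\phi$ is bounded and $\int(1-w)\,\sigma(dw)<\infty$. The interval $[t^*,1]$ contributes $(1-t^*)\phi(1)=(1-t^*)P(1)$. The claim follows with $\varrho(dw)=(1-w)\sigma(dw)+(1-t^*)\delta_1$, whose mass is $1-\eta$. $\square$

### A.3 Proof of Theorem 4.3

Put $\gamma=\|P\|_\Gamma$. By Theorem 4.2,

$$\Big|\frac{\mathbb E[g_P]}{1+\gamma}-\eta\Big|\le\frac{\gamma(1-\eta)+\gamma\eta}{1+\gamma}=\frac\gamma{1+\gamma}.$$

This gives both upper bounds.

For any $g$, the expectation $\mathbb E_{Q_\theta^K}[g]$ is a polynomial in $\theta$ of degree at most $K$. It has the same integral under the two measures of Lemma A.1 with $m=K$. Hence

$$2\,\mathrm{Bias}(g)\ge\int\eta_\theta\,d(\nu_1-\nu_0)\ge2b_K-\Gamma/M.$$

Letting $M\to\infty$ proves the first equality.

Now let $g\ge0$ and $b=\mathrm{Bias}(g)$. The case $\theta=0$ gives $g(1,\dots,1)\ge1-b$. The case $\theta=1/\Gamma$ gives $(1-1/\Gamma)^Kg(1,\dots,1)\le b+\Gamma/M$. Letting $M\to\infty$ yields $(1-1/\Gamma)^K(1-b)\le b$, which is the second lower bound. $\square$

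### A.4 Proof of Theorem 4.4

Let $\mu(x)=\mathbb E[g_P(\mathbf r)|x,o=1]$. Theorem 4.2 gives $|\mu-\eta|\le\|P\|_\Gamma(1-\eta)$, and hence $|\mu|\le1$. Put $\Delta=\max_{s\in\mathcal S}|\hat{\mathcal L}(s)-\mathbb E_p[\mu\ell_s]|$, and let $s^*$ maximize the AUC in $\mathcal S$. By (2) and the choice of $\hat s$,

$$\pi(1-\pi)\,\mathcal E(\hat s)=\mathbb E_p[\eta(\ell_{\hat s}-\ell_{s^*})]\le(1-\pi)\|P\|_\Gamma+2\Delta. \tag{7}$$

Let $\hat\ell_s$ be the empirical version of $\ell_s$ on the unlabeled sample. We bound $\Delta$ in three steps.

1. Given the unlabeled sample, $\hat{\mathcal L}(s)$ averages $n$ independent terms bounded by $W\|g_P\|_\infty$, with mean $\mathbb E_{p^{\rm l}}[\hat\omega\mu\hat\ell_s]$.
2. This mean is within $\epsilon_\omega$ of $\mathbb E_p[\mu\hat\ell_s]$.
3. The latter averages $N$ independent terms in $[-1,1]$, with mean $\mathbb E_p[\mu\ell_s]$.

Hoeffding's maximal inequality in steps 1 and 3 bounds $\mathbb E\Delta$ by the parenthesis in the theorem. Substituting into (7) and using $\pi\le1/2$ gives the first claim.

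The bound on $g^+$ was shown in Section 4.2. For $P_m$, we have $|P_m|\le1$ on $[0,1]$. Markov's polynomial inequality gives $|P_m'|\le2m^2$, so $|\phi|\le3m^2$. By (4) and Lemma A.2(a),

$$\|g_{P_m}\|_\infty\le\max_j|\phi_j|\le3m^2\sqrt{3KA_m}\le6m^2\sqrt{KA_m}.\qquad\square$$

### A.5 Proof of Theorem 4.5

The upper bound in (a) follows from Theorem 4.4 with $P=P_K$, $\hat\omega=\omega$, and $n,N\to\infty$. For the lower bounds, take $m=K$ in (a), and let $\nu_0,\nu_1$ and $b=b_m$ be as in Lemma A.1.

**Fixing the class-prior.** Choose $0<w<w^*:=\min\{\pi/b,(1-\pi)/(1-b)\}$, noting that $w^*\le1$. Define

$$\tilde\nu_i=w\nu_i+q\,\delta_0+\zeta\,\mathrm{Unif}[1/\Gamma,1],\qquad\zeta=1-w-q.$$

Consider the mean of $\eta_\theta$ under $(\tilde\nu_0+\tilde\nu_1)/2$. For large $M$, it is below $\pi$ at $q=0$ and at least $\pi$ at $q=\pi-wb$. Choose $q$ in this range so that it equals $\pi$. Then $\zeta\ge1-\pi-w(1-b)>0$. The means under $\tilde\nu_1$ and $\tilde\nu_0$ are $\pi+G/2$ and $\pi-G/2$, where $G\to2wb$ as $M\to\infty$.

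**Two random problems.** Let $p$ be uniform on $[0,1)$, and let $\chi$ equal $1$ on the left half and $-1$ on the right half. Take $\mathcal S=\{\chi,-\chi\}$. Under hypothesis $h\in\{+1,-1\}$, assign $\tilde\nu_1$ to the half where $\chi=h$ and $\tilde\nu_0$ to the other.

Cut $[0,1)$ into $2D$ equal intervals $I$, with independent uniform shifts $V_I$. For $x\in I$, let $\theta(x)$ be the quantile function of the assigned measure, evaluated at the fractional part of $2Dx+V_I$. Use (5) with parameter $\theta(x)$ at $x$, and set $u\equiv1/(1+M)\le\eta$.

Every realization satisfies our assumptions, has class-prior exactly $\pi$, and has $\omega=1$. The quantities told to the learner do not depend on $h$ or on the shifts.

**Reduction to testing.** Put $\psi(s)=\mathbb E_p[\chi(1/2-\ell_s)]$. The kernel $1/2-\ell_{01}(s(x)-s(x'))$ is antisymmetric and bounded by $1/2$, so pairs within one half cancel. Thus $|\psi(s)|\le1/4$ for every $s$, and $\psi(\pm\chi)=\pm1/4$.

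The shifts of intervals that contain no labeled point are independent of the learner's output. On those intervals, the conditional mean of $\eta(x)$ is $\pi+h\chi(x)G/2$. The remaining intervals have total length at most $n/(2D)$. Since $\mathbb E_p\ell_s=1/2$, equation (2) gives, as $D\to\infty$,

$$\mathbb E_h\,\mathcal E(\hat s)=\frac{G}{2\pi(1-\pi)}\Big(\frac14-h\,\mathbb E_h\psi(\hat s)\Big)+o(1).$$

With probability $1-O(n^2/D)$, the labeled points fall in distinct intervals. Up to this error in total variation, the observations are i.i.d.: $x$ is uniform, $\theta$ is drawn from the measure assigned to its half, and $\mathbf r\sim Q_\theta^K$. Let $\mathrm{TV}$ be the total variation distance between these two product laws. Averaging over $h$ and letting $D\to\infty$ gives

$$\mathfrak R_{n,K}\ge\frac{G\,(1-\mathrm{TV})}{8\pi(1-\pi)}. \tag{8}$$

Also, since $b/(1-b)=\gamma_m$,

$$\frac{2w^*b}{8\pi(1-\pi)}=\frac14\min\Big\{\frac1{1-\pi},\frac{\gamma_m}\pi\Big\}. \tag{9}$$

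**Part (a).** When $m=K$, the two mixtures of $Q_\theta^K$ coincide, so $\mathrm{TV}=0$. Let $M\to\infty$ and then $w\uparrow w^*$ in (8), and apply (9).

**Part (b).** Take $w=w^*/2$, so that $w\le1/2$ and $\zeta\ge1/4$. Within each half, the number of confidences below $1$ is a sufficient statistic. It equals $j$ with probability $\int B_j\,d\tilde\nu_i$.

The function $(K+1)B_j$ is the density of an order statistic of $K+1$ uniform variables. That statistic exceeds $1/\Gamma$ with probability at least $(1-1/\Gamma)^{K+1}$. The uniform component of $\tilde\nu_i$ therefore gives

$$\int B_j\,d\tilde\nu_i\ge\frac{\zeta(1-1/\Gamma)^K}{K+1}.$$

By Lemma A.2(b) and $w^2\le\zeta$, the chi-square divergence between the two count distributions, in either direction, is at most

$$\frac{4(K+1)^2}{(1-1/\Gamma)^KA_{m+1}}\le\frac1{2n}.$$

The Kullback–Leibler divergence between the product laws is then at most $1/2$, and Pinsker's inequality gives $\mathrm{TV}\le1/2$. Let $M\to\infty$ in (8) and apply (9). $\square$

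### A.6 Proof of Corollary 4.6

For $\Gamma\ge2$, we have $2/\sqrt\Gamma\le\tau\le2.5/\sqrt\Gamma$. Define

$$m_-=\lfloor(\Lambda-3)/\tau\rfloor,\qquad m_+=\lceil(\Lambda+\log4)/\tau\rceil.$$

Since $\Lambda\ge\log200$, both are positive and of order $\sqrt\Gamma\Lambda$. The inequalities $e^{-m\tau}\le\gamma_m\le2e^{-m\tau}$ give $\gamma_{m_-}>16\pi\epsilon$ and $\gamma_{m_+}\le\pi\epsilon/2$.

By Theorem 4.4, a sufficient condition for $\mathfrak R_{n,K}\le\epsilon$ is

$$K\ge m_+,\qquad\log n\ge\log A_{m_+}+C_1\big(\Lambda+\log(KW\log 2S)\big), \tag{10}$$

where $C_1$ is an absolute constant. By Theorem 4.5 and $-\log(1-1/\Gamma)\le2/\Gamma$, a necessary condition is

$$K>m_-,\qquad\log n>\log A_{m_-+1}-2K/\Gamma-\log\big(8(K+1)^2\big). \tag{11}$$

**Part (a).** We have $\log A_m=\sum_{i=1}^m\log\frac{K+i}{K-i+1}$. Thus $\log A_m\ge m^2/(2K)$ for $m\le K$, and $\log A_m\le2m^2/K$ for $m\le K/2$.

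For sufficiency, take $K=\lceil\max\{2m_+,4m_+^2/\log n\}\rceil$. Then $\log A_{m_+}\le\frac12\log n$, and (10) holds when $C$ is large enough.

For necessity, (11) first gives $K\gtrsim\sqrt\Gamma\Lambda$. If $K\ge\Gamma\Lambda$, then $K\ge\Gamma\Lambda^2/\log n$ because $\log n\ge\Lambda$. Otherwise, the two subtracted terms in (11) are $O(\log n)$. Hence $m_-^2/K=O(\log n)$, and again $K\gtrsim\Gamma\Lambda^2/\log n$.

**Part (b).** In this limit, $m_\pm\sim\sqrt\Gamma\Lambda/2$. If $\xi<1$, the first condition in (11) eventually fails. If $\xi>1$, Stirling's formula gives

$$\log A_m=(K+m)\log(K+m)+(K-m)\log(K-m)-2K\log K+O(\log K)$$

for both $m=m_+$ and $m=m_-+1$. All other terms on the right of (10) and (11) are $o(\sqrt\Gamma\Lambda)$. The necessary and sufficient values of $\log n$ therefore have the same leading term, which is the stated one. $\square$
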